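# UCRL with post-decision state: a short proof of a corrected regret bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

UCRL (Auer and Ortner, 2007) and its successor UCRL2 (Jaksch et al., 2010) learn an unknown Markov decision process (MDP) by acting as if the most favourable plausible model were true. Wan (n.d.) adapted UCRL2 to MDPs with $S$ states, $A$ actions and a set $\mathcal Y$ of $Y$ post-decision states. Playing $a_t$ in $s_t$ yields a fresh random reward $r_t\in[0,1]$ with mean $\bar r(s_t,a_t)$, and then

$$y_t=f(s_t,a_t),\qquad s_{t+1}\sim p(\cdot|y_t).$$

The learner knows $f$ but not $p$ or $\bar r$. Let $\rho^*$ be the optimal average reward, $D$ the diameter, and $\Delta(M,s,T)=\sum_{t\le T}(\rho^*-r_t)$ the regret. Wan's main theorem asserts that, with probability $1-3\delta$, for all $T>1$,

$$\Delta(M,s,T)\le 25D\sqrt{SYT\log(2YT/\delta)}+15\sqrt{SAT\log(SAT/\delta)}.\tag{1}$$

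**This theorem cannot be proved at full strength, because it is false for Wan's algorithm on some MDPs with many actions.** We give a counterexample. We also give one short argument that proves (1), with the same constants, in two settings: for Wan's algorithm when $A\le 8DY$, and for every $A$ once the handling of episodes is changed.

### 1.1 Examples

Both small and large values of $A/Y$ occur naturally.

- *Battery storage*: the action is the next charge level, which is part of the post-decision state. Different actions lead to different post-decision states, so $A\le Y$.
- *Choice of supplier*: many suppliers deliver the same quantity at different unknown costs. They lead to the same post-decision state, so $A$ can be far larger than $DY$.

### 1.2 Main results and contributions

Figure 1 defines two ways to handle episodes: Wan's *doubling rule* and a *lazy rule*. Throughout, $D$ is finite, $Y\ge2$ and $0<\delta\le1/3$. These conditions are implicit in Wan's statement, which is otherwise undefined or empty.

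**Theorem 1.** *Fix an initial state $s$ and one of the two rules. With probability at least $1-2\delta$, the following holds for all $T>1$.*

*(a) Under the doubling rule,*

$$\Delta(M,s,T)\le 20D\sqrt{SYT\log\tfrac{2YT}{\delta}}+10\sqrt{SAT\log\tfrac{SAT}{\delta}}+(D+1)\Big(1+SA\log_2\big(1+\tfrac{T}{SA}\big)\Big).\tag{2}$$

*If moreover $A\le 8DY$, then (1) holds.*

*(b) Under the lazy rule, (1) holds for every $A$.*

**Theorem 2.** *Let $\delta=1/10$. There are $c>0$ and a sequence of MDPs with random rewards, initial states and horizons $T\to\infty$, with*

$$S=3,\quad Y=4,\quad D=\Theta(T^{1/5}),\quad A=\Theta(T^{4/5}),$$

*such that the doubling rule, however it breaks ties, has $\Delta(M,s,T)\ge cT/\log^7T$ with probability at least $0.8$.*

On these MDPs the right side of (1) is $O(T^{9/10}\sqrt{\log T})$, so Wan's theorem fails. Since $DSA=\Theta(T)$, the last term of (2) is attained up to logarithms. Wan's proof discards a term of this form in its final inequality.

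The proof of Theorem 1 sums a single inequality over time. Its only external tools are optional stopping and the Hoeffding–Azuma inequality. It uses one martingale for the regret where Wan uses three. It needs no optimistic MDP, no solution of an optimality equation, and no general convergence or error theorem for value iteration. It also avoids the inductive summation lemma of Jaksch et al. (2010).

The plan of optimism followed by telescoping is due to Jaksch et al. The shortest earlier version we know is that of Lattimore and Szepesvári (2020, Chapter 38), for ordinary MDPs with known rewards and exact planning. It already uses one martingale, but it relies on the optimistic MDP, its optimality equation and the summation lemma.

### 1.3 Preliminaries

Write $\operatorname{sp}(u)=\max u-\min u$ and $N^+=\max\{1,N\}$. We use the Hoeffding–Azuma inequality (Hoeffding, 1963; Azuma, 1967) in this form: if each martingale difference $X_t$ lies, given the past, in an interval of length $b$, then

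$$\mathbb P\Big[\sum_{t\le j}X_t\ge x\Big]\le e^{-2x^2/(jb^2)}\qquad(x>0).$$

**Definition 3** (Wan). *For $\pi:\mathcal Y\to\mathcal A$, start from $y_0=y$, play $a_t=\pi(y_{t-1})$, and let $\tau$ be the first time that $y_t=y'$. The diameter is $D=\max_{y\ne y'}\min_\pi\mathbb E[\tau]\ge1$.*

The next lemma is a post-decision form of two classical facts (Puterman, 1994, Chapter 8; Lattimore and Szepesvári, 2020, Chapter 38).

**Lemma 4.** *Suppose that $g\ge0$ and that, for all $y$,*

$$g+u(y)\ge\sum_s p(s|y)\max_a\{\bar r(s,a)+u(f(s,a))\}.$$

*Then $\rho^*\le g$ and $\operatorname{sp}(u)\le gD$.*

*Proof.* Under any stationary policy, whether it reads $s_t$ or $y_{t-1}$, the process $u(y_j)+\sum_{t=1}^j(\bar r(s_t,a_t)-g)$ is a supermartingale with bounded increments. Dividing its expectation by $j\to\infty$ gives $\rho^*\le g$. Now stop it at $\tau$ under the best policy of Definition 3. Rewards are nonnegative, so $u(y')-gD\le u(y)$. □

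## 2 UCRL2 algorithm with post-decision state

Both rules use Wan's confidence radii and planning accuracy.

### 2.1 Construct confidence bounds

Let $N_t(y)$ and $N_t(s,a)$ count visits before time $t$. Let $\hat p_t$ and $\hat r_t$ be the empirical means, taken to be zero when there are no data. Set

$$\beta^p_t(y)=\sqrt{\frac{2S+4\log(2Yt/\delta)}{N_t^+(y)}},\qquad \beta^r_t(s,a)=\sqrt{\frac{\log(2SAt/\delta)}{N_t^+(s,a)}},\qquad \mathrm{ucb}_t=\min\{1,\hat r_t+\beta^r_t\}.$$

Let $\mathcal P_t(y)$ be the set of distributions within $L^1$-distance $\beta_t^p(y)$ of $\hat p_t(\cdot|y)$. Let $\mathcal E$ be the event that $p(\cdot|y)\in\mathcal P_t(y)$ and $|\hat r_t-\bar r|(s,a)\le\beta^r_t(s,a)$ for all $t,y,s,a$.

**Lemma 5.** $\mathbb P[\mathcal E]\ge1-\delta$.

*Proof.* Conditions with no data hold trivially. A condition based on the first $j\ge1$ samples has $t\ge j$, so it suffices to check it with $j$ in place of $t$ in the radius.

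As in Weissman et al. (2003), write $\|\hat p-p\|_1=2\max_B(\hat p-p)(B)$, where $B$ ranges over the $2^S$ sets of states. Hoeffding's inequality bounds the total failure probability by

$$\sum_{j\ge1}\Big[Y2^Se^{-S}\Big(\frac{\delta}{2Yj}\Big)^2+2SA\Big(\frac{\delta}{2SAj}\Big)^2\Big]\le\delta.\qquad\square$$

> **For** episodes $k=1,2,\dots$ **do**
>
> 1. Set $t_k=t$. Compute $u_k,v_k$ from the reward indices $\tilde r_{t_k}$ and the sets $\mathcal P_{t_k}$ (Section 2.2).
> 2. Choose $a$ maximizing $\tilde r_t(s_t,a)+u_k(f(s_t,a))$. If the rule says to stop, begin the next episode without playing. Otherwise play $a_t=a$, increase $t$, and repeat this step.
>
> **Doubling rule (Wan).** Use $\tilde r_t=\mathrm{ucb}_{t_k}$, and fix one maximizing action per state for the episode. Stop if $(s_t,a)$ has been played more than $N^+_{t_k}(s_t,a)$ times in this episode.
>
> **Lazy rule.** Use $\tilde r_t=\min_{\tau\le t}\mathrm{ucb}_\tau$. Stop if $y=f(s_t,a)$ has been visited more than $N^+_{t_k}(y)$ times in this episode, or if the maximum in step 2 is below $v_k(s_t)-\sqrt{SY/t}$.

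Figure 1: The algorithm and its two rules.

### 2.2 Find optimistic values: extended value iteration

In episode $k$, define for $u\in\mathbb R^{\mathcal Y}$

$$Vu(s)=\max_a\{\tilde r_{t_k}(s,a)+u(f(s,a))\},\qquad Lu(y)=\max_{q\in\mathcal P_{t_k}(y)}q\cdot Vu.$$

Iterate $u\leftarrow Lu$ from $u=0$ until $\operatorname{sp}(Lu-u)<1/\sqrt{t_k}$. Call the result $u_k$, and put $v_k=Vu_k$ and $g_k=\max(Lu_k-u_k)$.

This is Wan's Figure 2, read in three places as the surrounding text requires:

- Optimistic rewards are truncated at 1.
- A small span stops the loop.
- The maximum over $a$ is inside the expectation over $s$, since the policy sees $s$ before it acts.

Neither rule stops an episode before its first step. Put $\eta_t=0$ for the doubling rule and $\eta_t=\sqrt{SY/t}$ for the lazy rule. Then every step $t$ of episode $k$ satisfies

$$\tilde r_t(s_t,a_t)+u_k(y_t)\ge v_k(s_t)-\eta_t.\tag{3}$$

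Let $b_k(y)=\min\{1,\beta^p_{t_k}(y)\}$. Let $H=D+1$, except that $H=0$ if $S=1$.

**Lemma 6.** *The iteration always stops. On $\mathcal E$ we have $\rho^*\le g_k$, $\operatorname{sp}(v_k)\le H$ and, for all $y$,*

$$0\le g_k+u_k(y)-p(\cdot|y)\cdot v_k\le(H+1)\,b_k(y).\tag{4}$$

*Proof.* Let $\gamma_y=\min\{1,\beta^p_{t_k}(y)/2\}$ and $\gamma=\min_y\gamma_y>0$. The members of $\mathcal P_{t_k}(y)$ are obtained by keeping a part $q_0$ of $\hat p_{t_k}(\cdot|y)$ of mass $1-\gamma_y$ and placing mass $\gamma_y$ freely. Hence

$$Lu(y)=\gamma_y\max Vu+\max_{q_0}q_0\cdot Vu.$$

Suppose $u-u'$ takes values in a closed interval $J$. Then so does $Vu-Vu'$, and $\theta=\max Vu-\max Vu'$ lies in $J$. So $Lu-Lu'$ takes values in $\gamma\theta+(1-\gamma)J\subseteq J$. By induction, $L^{i+1}0-L^i0$ takes values in a subinterval of $[0,1]$ of length $(1-\gamma)^i$. Thus the iteration stops, and $0\le g_k\le1$.

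On $\mathcal E$ we have $g_k+u_k(y)\ge Lu_k(y)\ge p(\cdot|y)\cdot v_k$, which is the left half of (4). Since $\tilde r_{t_k}\ge\bar r$, Lemma 4 gives $\rho^*\le g_k$ and $\operatorname{sp}(u_k)\le D$. Hence $\operatorname{sp}(v_k)\le H$.

Finally, $g_k+u_k(y)-Lu_k(y)\le1/\sqrt{t_k}\le b_k(y)$. Every $q\in\mathcal P_{t_k}(y)$ has $\|q-p(\cdot|y)\|_1\le2b_k(y)$, so $Lu_k(y)-p(\cdot|y)\cdot v_k\le Hb_k(y)$. Adding these two bounds gives the right half of (4). □

## 3 Regret analysis

We prove Theorem 1 for both rules together. Write

$$\ell=\log(2YT/\delta)\ge3,\qquad \ell'=\log(SAT/\delta),\qquad C=2S+4\ell,$$

and let $K$ be the number of episodes started by time $T$. On $\mathcal E$, Lemma 6 and (3) give, at each step $t$ of episode $k$,

$$\rho^*-r_t\le X_t+(H+1)b_k(y_t)+(\tilde r_t-\bar r)(s_t,a_t)+\big[v_k(s_{t+1})-v_k(s_t)\big]+\eta_t,\tag{5}$$

where $X_t=\bar r(s_t,a_t)+p(\cdot|y_t)\cdot v_k-r_t-v_k(s_{t+1})$. We sum (5) over $t\le T$. The bracket telescopes to at most $H$ per episode.

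**Noise.** The variables $X_t\mathbf 1\{\operatorname{sp}(v_k)\le H\}$ are martingale differences with conditional range at most $H+1$, and they equal $X_t$ on $\mathcal E$. By Hoeffding–Azuma, their sum is at most $(H+1)\sqrt{T\ell}$ for every $T$, except with probability $\sum_T(\delta/2YT)^2\le\delta$.

**Confidence widths.** Suppose each of $T$ steps has one of $m$ labels, and step $t$ is the $j_t$-th with its label. Since $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, Cauchy–Schwarz gives the usual bound $\sum_tj_t^{-1/2}\le2\sqrt{mT}$.

At the $j$-th play of a pair, its index is at most a ucb computed from $N$ samples, where $j\le N+N^++1\le3N^+$. Thus $(\tilde r_t-\bar r)(s_t,a_t)\le2\sqrt{6\ell'/j}$. These terms sum to at most $10\sqrt{SAT\ell'}$.

At the $j$-th visit to $y$ we have $j\le2N_{t_k}(y)+2S$. This is immediate for the lazy rule. Under the doubling rule, an episode uses at most $S$ pairs, each at most $N_{t_k}(s,a)+2$ times. Therefore

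$$b_k(y)^2\le \frac{C}{\max\{C,N^+_{t_k}(y)\}}\le\frac{3C}j,$$

and the terms $b_k(y_t)$ sum to at most $2\sqrt{3CYT}$.

The first two terms of (5) therefore contribute at most $4(H+1)\sqrt{CYT}\le20D\sqrt{SYT\ell}$. For $S\ge2$ the last inequality uses $H+1\le3D$ and $C\le\frac83S\ell$. For $S=1$ it uses $H=0$ and $C\le5\ell$. So with probability at least $1-2\delta$, for all $T>1$,

$$\Delta(M,s,T)\le20D\sqrt{SYT\ell}+10\sqrt{SAT\ell'}+HK+\sum_{t\le T}\eta_t.\tag{6}$$

**Episodes under the doubling rule.** Each finished episode at least doubles $1+N(s,a)$ for some pair. By concavity, $K\le1+SA\log_2(1+\frac T{SA})$, which proves (2).

In particular $HK\le 2DSA\log_2(4T)\le3DSA\ell$. Since the regret is at most $T$, we may replace $HK$ in (6) by $\min\{T,HK\}\le\sqrt{3DSAT\ell}$. If $A\le8DY$, this is at most $5D\sqrt{SYT\ell}$. This proves (a).

**Episodes under the lazy rule.** By the same count, the first test ends at most $Y\log_2(1+T/Y)\le\frac32\sqrt{YT}$ episodes.

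The numbers $\max\{\tilde r_t(s,a):f(s,a)=y\}$, of which there are at most $SY$, lie in $[0,1]$ and never increase. If the second test ends an episode, one of them has fallen by more than $\sqrt{SY/T}$ during that episode. This happens at most $\sqrt{SYT}$ times. Hence $K\le3\sqrt{SYT}$, and

$$HK+\sum_{t\le T}\eta_t\le(6D+2)\sqrt{SYT}\le5D\sqrt{SYT\ell}.$$

This proves (b). □

## 4 Counterexample for many actions

We now prove Theorem 2, which plays no part in the proof above. The learner mostly stays in a state $h$ and is sometimes thrown into a loop $x\to w\to x$. One success at $x$ makes the loop look best, but the learner notices only after leaving. It then gives up reward for order $D$ steps to return sooner.

**The MDP.** Let $n$ be a large term of the sequence $0,2,5,11,\dots$ generated by $N\mapsto N+N^++1$. Let $d$ be the largest integer with $\log(6000d^9)\le n/4$, and set

$$A=100d^4,\qquad T=d^5,\qquad \kappa=n^{-3}.$$

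Asymptotic notation refers to $n\to\infty$, and $n=\Theta(\log d)$. The initial state is $h$.

| State | Action | Reward | Post-decision state | Next state |
|---|---|---|---|---|
| $x$ | any | Bernoulli$(1/n)$ | $\bar w$ | $w$ |
| $w$ | 1 (*stay*) | $0$ | $\bar x$ | $x$ |
| $w$ | other (*exit*) | $0$ | slow | $x$ with probability $1/d$, else $h$ |
| $h$ | 1 | $1/4$ | fast | $x$ with probability $2/d$, else $h$ |
| $h$ | other | $1/4+\kappa$ | slow | $x$ with probability $1/d$, else $h$ |

Reaching $\bar w$ from slow or fast takes between $d/2$ and $d$ expected steps. It takes one step from $\bar x$, and every target can be reached from $\bar w$ in $O(1)$ expected steps. So $D=\Theta(d)$. Always playing action 2 shows that $\rho^*\ge1/4+\kappa-1/d$.

We consider only episodes with $t_k\le T$, and call one *late* if $t_k\ge(1-\kappa)T$. The number $\lambda_k=\log(2SAt_k/\delta)$ is at most $n/4$, and it equals $n/4-O(\kappa)$ in late episodes. Replacing it by $n/4$ in a late episode thus changes each index by $o(\kappa)$.

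**A likely event.** Drive the process by independent uniform variables $U_t,U_t'$ on $[0,1]$. From slow (respectively fast), $s_{t+1}=x$ exactly when $U_t\le1/d$ (respectively $2/d$). At $x$, the reward is $\mathbf 1\{U'_t\le1/n\}$.

Call $t$ *lucky* if $I_t=[t-d,t+d]$ lies in $[(1-\kappa)T,T]$ and

$$U_t\le1/d,\qquad U'_{t+1}\le1/n,\qquad U_\tau>2/d\ \text{ for all }\tau\in I_t\setminus\{t\}.$$

By Chebyshev's inequality, each of the following holds with probability $1-o(1)$.

1. At most $3T/d=0.03A$ times $t\le T$ have $U_t\le2/d$. This bounds both the entries to the loop and the exits from it.
2. At least $A/3$ actions at $x$ are *null*, meaning that their first $n$ rewards are zero. (Complete each action's reward sequence with fresh draws. These sequences are independent, and $(1-1/n)^n\to1/e$.)
3. At least $d^4/(100n^4)$ times are lucky. (The mean is asymptotic to $e^{-4}d^4/n^4$. The variance is at most $4d+1$ times the mean, since times more than $2d$ apart are independent.)
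4. $\sum_{t\le T}(r_t-\bar r(s_t,a_t))\le d^3$.

We work on the intersection of these events with $\mathcal E$, which has probability at least $0.8$ for large $n$. The rest of the proof is deterministic.

**The learner's choices.** Let $m_k=\max_a\tilde r_{t_k}(x,a)$. Call a step of episode $k$ *regular* if it plays at $h$ an action $a\ne1$ with $N_{t_k}(h,a)\ge\sqrt d$.

**Lemma 7.** *On this event, for large $n$:*

*(i) If episode $k$ selects stay at $w$, then $m_k>1/2$.*

*(ii) An episode has at most $d/50$ regular steps. If it has one, then $m_k\le1/2+4\kappa+o(\kappa)$.*

*(iii) Every late episode has $m_k\ge1/2-o(\kappa)$.*

*(iv) If a late episode has $m_k\le1/2+5\kappa$, then $m_k\le1/2$, and its action at $x$ has count at most $5n$ at time $t_k$.*

*Proof.* By (4), for every pair $(s,a)$ and $y=f(s,a)$,

$$g_k+v_k(s)\ge\tilde r_{t_k}(s,a)+p(\cdot|y)\cdot v_k.\tag{7}$$

If $a$ is the selected action and $N_{t_k}(y)\ge A/2$, the two sides differ by $O(\sqrt n/d)=o(\kappa)$.

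(i) We may assume $m_k<1$. Then every action at $x$ has been tried, so $N_{t_k}(\bar w)\ge A$ and $N_{t_k}(w,1)=N_{t_k}(\bar x)\ge0.97A$. In particular $\tilde r_{t_k}(w,1)=o(\kappa)$. Adding the near-equalities (7) at $x$ and $w$ gives $m_k\ge2g_k-o(\kappa)\ge2\rho^*-o(\kappa)>1/2$.

(ii) The action of a regular step has index $1/4+\kappa+o(\kappa)<1$. It is therefore a least-played action among the $A-1$ actions $a\ne1$ at $h$. So $N_{t_k}(\text{slow})\ge A-1$, and the episode plays this action at most $T/(A-1)+1\le d/50$ times.

Put $z=(v_k(x)-v_k(h))/d$. Applying (7) at $h$, to this action and to action 1, gives

$$g_k\le1/4+\kappa+z+o(\kappa),\qquad g_k\ge1/4+2z.$$

Hence $g_k\le1/4+2\kappa+o(\kappa)$. Adding (7) around the loop gives $m_k\le2g_k$.

(iii) Among the episodes that play at $x$ and finish by time $T$, call one *spoiled* if it selects exit or ends at $w$. Those that select exit contain an exit, so there are at most $0.03A$ of them. Each other spoiled episode doubles $1+N(w,1)$, so there are at most $\log_2T$ of those. An episode uses only one action at $x$, so some null action $a$ is played at $x$ in no spoiled episode.

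An unspoiled episode remains in the loop once there, and ends at $x$. It thus takes the count of its action from $N$ to $N+N^++1$. The count of $(x,a)$ therefore follows the sequence $0,2,5,\dots$ It cannot pass $n$, because at count $n$ its index is $\sqrt{\lambda_k/n}\le1/2$, and (i) then excludes it from unspoiled episodes. Hence $m_k\ge\sqrt{\lambda_k/n}$ in every episode, which proves (iii).

(iv) Let the selected action at $x$ have $N$ plays and $j$ successes. On $\mathcal E$ we have $m_k\le1/n+\sqrt{n/N}$, so (iii) gives $N\le5n$. Put $i=N-2j$. Then

$$m_k\le\frac jN+\frac12\sqrt{\frac nN}=\frac12+\frac{\sqrt{nN}-i}{2N}\le m_k+o(\kappa).$$

Since $m_k=1/2+O(\kappa)$, we get $|\sqrt{nN}-i|=O(n^{-2})$, and so $|nN-i^2|=O(1/n)$. The integer $nN-i^2$ must vanish. Thus $i=\sqrt{nN}$ and $m_k\le1/2$. □

**Each lucky time is costly.** Let $t$ be lucky. We claim that $I_t$ contains at least $d/4$ irregular steps.

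Suppose not, and let $\sigma\le t-3d/4$ be its first regular step. The learner is at $h$ throughout $[\sigma,t]$, which contains more than $d/50$ regular steps. By (ii), some episode starting in $(\sigma,t]$ has a regular step, and so its top index at $x$ is at most $1/2+4\kappa+o(\kappa)$.

The episode $k$ containing $t$ also starts in $(\sigma,t]$, with the same data at $x$. So $m_k\le1/2+5\kappa$. By (iv) and (i), $m_k\le1/2$ and this episode selects exit.

Episode $k$ has not yet played at $x$ or $w$, so it cannot stop at time $t+1$ or $t+2$. It receives reward 1 at $x$, from an action with $N\le5n$ earlier plays, and then exits. The learner is at $h$ throughout $[t+3,t+d]$. Any episode $k'$ starting in that range has

$$m_{k'}\ge\frac{Nm_k+1}{N+1}\ge m_k+\frac1{12n}>\frac12+5\kappa,$$

where the last step uses (iii). By (ii), such an episode has no regular step. So at most $d/50$ of these $d-2$ steps are regular, a contradiction.

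**The regret.** Lucky times are more than $d$ apart, so each step lies in at most two of their intervals. There are therefore at least $T/(800n^4)$ irregular steps. At most $3A\sqrt d$ of them play an action $a\ne1$ at $h$, and the others have mean reward at most $1/4$. No step has mean reward above $1/4+\kappa$. Hence

$$\Delta(M,h,T)\ge\kappa\Big(\frac{T}{800n^4}-3A\sqrt d\Big)-\frac Td-d^3=(1-o(1))\frac{T}{800n^7}.$$

Since $n=\Theta(\log T)$, Theorem 2 follows. □

*Remark.* The failure is not caused by truncating rewards or by placing the maximum inside the expectation in Section 2.2. Without truncation, the bounds on $g_k$ and $\operatorname{sp}(v_k)$ grow by a factor $O(\sqrt n)$. With the maximum outside, whenever the iteration stops, the left half of (4) loses only $O(\sqrt n/d)$ in this MDP, because all actions at $x$ lead to $\bar w$. In both cases the errors in (7) remain $o(\kappa)$.

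## 4.1 Where the printed bound breaks

In Jaksch et al. (2010), the cost of changing episodes is about $DSA\log T$, and the leading term absorbs it because that term contains both $D$ and $\sqrt A$. In (1) these two factors lie in different terms. When $D$ and $A/(DY)$ are both large, neither term covers the cost, and Theorem 2 shows that the doubling rule can really pay it.

## 5 Discussion

Asadi et al. (2019) give a closely related result for known classes of state-action pairs, and they end episodes by class counts. Their classes share mean rewards as well as transitions, so the difficulty above does not arise. The lazy rule combines their test with nonincreasing optimistic estimates, as in Azar et al. (2017), and with a test on values in the spirit of Boone and Gaujal (2023).

Zamir et al. (2026) show that, in general MDPs, no algorithm avoids lower-order terms growing with $SA$ and the span of the optimal bias. Theorem 2 concerns one algorithm only, and Theorem 1(b) shows that its extra cost can be removed.

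Our counterexample has random rewards and $A=\Theta(D^4)$. We have not determined whether the doubling rule satisfies (1) for all deterministic rewards, or how far the condition $A\le8DY$ can be relaxed.

## References

Mahsa Asadi, Mohammad Sadegh Talebi, Hippolyte Bourel and Odalric-Ambrym Maillard. Model-based reinforcement learning exploiting state-action equivalence. *Asian Conference on Machine Learning*, PMLR 101, 2019.

Peter Auer and Ronald Ortner. Logarithmic online regret bounds for undiscounted reinforcement learning. *Advances in Neural Information Processing Systems 19*, pages 49–56, 2007.

Mohammad Gheshlaghi Azar, Ian Osband and Rémi Munos. Minimax regret bounds for reinforcement learning. *International Conference on Machine Learning*, pages 263–272, 2017.

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

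Victor Boone and Bruno Gaujal. The regret of exploration and the control of bad episodes in reinforcement learning. *International Conference on Machine Learning*, PMLR 202:2824–2856, 2023.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Thomas Jaksch, Ronald Ortner and Peter Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Yijun Wan. UCRL with post-decision state: regret analysis. Manuscript, undated.

Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verdú and Marcelo Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories, 2003.

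Guy Zamir, Matthew Zurek and Yudong Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
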